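# A PRIMAL-DUAL ALGORITHM WITH THE HILBERT-SPACE RATE FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM IN UMD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many applications of the operators and their adjoints are needed to solve a consistent multiple-sets split feasibility problem, when the constraint sets and bounds for the operator norms are known. If both spaces have the UMD property, a primal-dual algorithm reduces the residual to $O(1/n)$ in $n$ iterations, as in Hilbert spaces. If the domain space is also uniformly convex, a two-stage version keeps this rate and converges strongly to the solution nearest to the initial point. The steps are explicit convex subproblems when both spaces are $L_p$-spaces with the same $p\in(1,\infty)$. In general UMD spaces they come from a nonconstructive minimax argument. No deterministic method has a better worst-case order in any pair of infinite-dimensional spaces. Moreover, for each $\theta\in(0,1)$ there is a uniformly convex and uniformly smooth space in which the worst-case residual of every deterministic method is at least of order $n^{-\theta}$.

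**Keywords.** Split feasibility problem; UMD space; Primal-dual algorithm; Square function; Optimal rate.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces. For $i=1,\dots,m$, let $C_i\subseteq X$ and $Q_i\subseteq Y$ be nonempty closed convex sets, and let $A_i:X\to Y$ be bounded and linear. The multiple-sets split feasibility problem (MSSFP) asks for a point of
$$\mathscr S=\{x\in X: x\in C_i\text{ and }A_ix\in Q_i\text{ for }i=1,\dots,m\}.\tag{1.1}$$
It is *consistent* if $\mathscr S\ne\emptyset$. For a fixed $k\in(1,\infty)$, we measure the quality of a point by the residual
$$r(x)=\Big(\sum_{i=1}^m\big[d(x,C_i)^k+d(A_ix,Q_i)^k\big]\Big)^{1/k}.\tag{1.2}$$

The case $m=1$ goes back to Censor and Elfving [5]. In Euclidean spaces the standard method is Byrne's CQ algorithm [4],
$$x_{n+1}=P_C\big[x_n-\tau A^*(I-P_Q)Ax_n\big].\tag{1.3}$$
Schöpfer, Schuster and Louis [18] carried (1.3) over to uniformly convex and uniformly smooth spaces by means of Bregman projections. Takahashi [23] obtained strong convergence with a hybrid method. Wang [24] treated the MSSFP by projecting $x_0$ onto two half-spaces at each step, and proved strong convergence to $P_{\mathscr S}(x_0)$ when $X$ is uniformly convex and smooth and $Y$ is smooth, reflexive and strictly convex. No rate is given there. This leaves a basic question: what does it cost to pass from Hilbert spaces to Banach spaces, and which property of the spaces decides it?

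In Hilbert spaces, the primal-dual method of Chambolle and Pock [6] gives a residual $O(1/n)$ after $n$ applications of the operators and their adjoints. Nemirovsky [14] showed that this order is optimal even for linear equations. The Banach space version of Hohage and Homann [11] requires $X$ and $Y^*$ to be 2-uniformly convex, which excludes $X=Y=L_p$ for every $p\ne2$. For that pair, the best dimension-free estimate known to us comes from applying the accelerated method of Nemirovskii and Nesterov [13] to a power of (1.2). With $p'=p/(p-1)$, it reads
$$r(x_n)=O\big(n^{-1/2-1/\max\{p,p'\}}\big).\tag{1.4}$$
The loss in (1.4) comes from the moduli of convexity and smoothness. Such losses are unavoidable for general smooth convex minimization in $\ell_p$, $p>2$ [7, 10], and for online optimization in general spaces [21]. Sherman [19] overcame a related obstacle for $\ell_\infty$ regression, with a regularizer built from the entries of the matrix.

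The aim of this paper is to show that the MSSFP suffers no loss of order when the spaces have the UMD property (unconditionality of martingale differences). For consistent problems we prove the following.

1. If $X$ and $Y$ are UMD spaces, there is an algorithm whose residual after $n$ iterations is $O(1/n)$. Each iteration applies each $A_i$ and each $A_i^*$ once (Theorem 5.1).
2. If $X$ is also uniformly convex, a two-stage version keeps this bound and converges strongly to $P_{\mathscr S}(x_0)$ (Theorem 5.2).
3. For deterministic methods, the worst-case order $1/n$ cannot be improved in any infinite-dimensional $X$ and $Y$ (Theorem 6.1).
4. For every $q\in(2,\infty)$ there is a space satisfying the Clarkson inequality of $L_q$ in which no deterministic method has a better worst-case order than $n^{-2/q}$ (Theorem 6.2). Hence uniform convexity and uniform smoothness cannot replace the UMD property.

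Our measure of cost is the number of applications of the operators. The sets are regarded as known, and each iteration solves one auxiliary problem for each set, which in general is not a metric projection. Upper bounds for the norms $\|A_i\|$ are required. When $X$ and $Y$ are $L_p$-spaces with the same $p$, the auxiliary problems are explicit, and for linear equations they have closed-form solutions. In other UMD spaces we prove only that suitable steps exist.

The idea is to measure the movement of the iterates by $\mathbb E\|\sum_t\varepsilon_t(x_t-x_{t-1})\|^k$, with random signs $\varepsilon_t$, instead of by $\sum_t\|x_t-x_{t-1}\|^k$. Linear operators respect this quantity, and in a UMD space a proximal-type step can control it. Several ingredients have earlier sources. The outer iteration is that of [6]. Minimax duality with martingales is standard in online learning [1, 21]. Foster, Rakhlin and Sridharan [9] related the UMD property to regret bounds involving Rademacher averages of the gradients; here the Rademacher average of the movement must be controlled, and with a favorable sign. Cancelling gradient variation against movement appears in [22]. Our regularizer in $L_p$ adapts coordinatewise, in the spirit of [8]. The lower bounds use a chain construction as in [14], and the space in Theorem 6.2 follows the interpolation examples of [15, 17].

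## 2. Preliminaries

NOTATION: $B_E$ is the closed unit ball of a Banach space $E$, and $k'=k/(k-1)$. $\Gamma(E)$ is the set of proper, convex, lower semicontinuous functions $E\to(-\infty,\infty]$. The support function of a set $D$ is $\sigma_D(\varphi)=\sup_{y\in D}\langle y,\varphi\rangle$. For $d_1,\dots,d_N\in E$ and independent uniform signs $\varepsilon_t$, we write
$$\operatorname{Rad}_k(d_1,\dots,d_N)=\Big(\mathbb E\Big\|\sum_{t=1}^N\varepsilon_td_t\Big\|^k\Big)^{1/k}.$$

**Definition 2.1.** A Banach space $E$ is a *UMD space* if for some, equivalently every, $k\in(1,\infty)$ there is a constant $\beta$ such that
$$\mathbb E\Big\|\sum_{t=1}^N\epsilon_t(M_t-M_{t-1})\Big\|^k\le\beta^k\,\mathbb E\|M_N\|^k$$
for all $E$-valued martingales $M_1,\dots,M_N$ on finite probability spaces and all signs $\epsilon_t=\pm1$. Here $M_0:=0$. The least such constant is denoted by $\beta_k(E)$.

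**Lemma 2.1.** [12, 16] *A UMD space $E$ is reflexive, and $E^*$ is a UMD space with $\beta_{k'}(E^*)=\beta_k(E)$. For $1<p<\infty$, the spaces $L_p$, the Sobolev spaces $W^{j,p}$ and the Schatten classes $S_p$ are UMD spaces.*

**Lemma 2.2.** *Let $d_1,\dots,d_N\in E$.*

*(1) $\|d_t\|\le\operatorname{Rad}_k(d_1,\dots,d_N)$ for each $t$.*

*(2) If $B:E\to Z$ is bounded and linear and $e_1,\dots,e_N\in Z^*$, then*
$$\sum_t\langle Bd_t,e_t\rangle\le\|B\|\operatorname{Rad}_k(d_1,\dots,d_N)\operatorname{Rad}_{k'}(e_1,\dots,e_N).$$

*(3) If $E=L_p$ with $1<p<\infty$, then $\operatorname{Rad}_p(d_1,\dots,d_N)\le\sqrt p\,\|(\sum_td_t^2)^{1/2}\|_p$.*

*Proof.* Part (1) follows from $d_t=\mathbb E[\varepsilon_t\sum_j\varepsilon_jd_j]$. In (2), the left side equals $\mathbb E\langle B\sum_t\varepsilon_td_t,\sum_j\varepsilon_je_j\rangle$, and Hölder's inequality applies. Part (3) is Khintchine's inequality, integrated over the measure space. □

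**Lemma 2.3.** [2] *(1) (Dvoretzky) Every infinite-dimensional Banach space has subspaces of every finite dimension that carry a Euclidean norm $|\cdot|$ with $\frac12|\cdot|\le\|\cdot\|\le|\cdot|$.*

*(2) (Helly) If $G\subseteq E^*$ is finite-dimensional and $\ell$ is a linear functional on $G$ with $\|\ell\|<1$, then some $x\in B_E$ satisfies $\langle x,g\rangle=\ell(g)$ for all $g\in G$.*

## 3. Reformulation for MSSFP

We first express the MSSFP through a bilinear function. Let $Z$ be the $\ell_k$-sum of $m$ copies of $X$ and $m$ copies of $Y$. Fix
$$L\ge\Big(m+\sum_{i=1}^m\|A_i\|^k\Big)^{1/k},\tag{3.1}$$
and put
$$Bx=L^{-1}(x,\dots,x,A_1x,\dots,A_mx),\qquad D=L^{-1}(C_1\times\dots\times C_m\times Q_1\times\dots\times Q_m).$$
Then $\|B\|\le1$ and $d(Bx,D)=r(x)/L$. For $h\in\Gamma(X)$, define
$$\mathcal L(x,\varphi)=h(x)+\langle Bx,\varphi\rangle-\sigma_D(\varphi),\qquad x\in\operatorname{dom}h,\ \varphi\in\operatorname{dom}\sigma_D.\tag{3.2}$$

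**Lemma 3.1.** *For $x\in\operatorname{dom}h$ and $\rho\ge0$,*
$$\sup_{\|\varphi\|\le\rho}\mathcal L(x,\varphi)=h(x)+\rho\,r(x)/L.$$
*In particular, if $x\in\mathscr S$, then $\mathcal L(x,\varphi)\le h(x)$ for all $\varphi$.*

*Proof.* Let $\delta=d(Bx,D)$. If $\|\varphi\|\le\rho$ and $y\in D$, then $\langle Bx,\varphi\rangle-\sigma_D(\varphi)\le\rho\|Bx-y\|$. This proves "$\le$". If $\delta=0$, equality holds at $\varphi=0$. Otherwise, separate $D$ from the open ball with center $Bx$ and radius $\delta$. This gives a norm-one $\varphi$ with $\sigma_D(\varphi)\le\langle Bx,\varphi\rangle-\delta$, and $\rho\varphi$ attains the bound. □

## 4. Stable Proximal Rules

The following notion takes the place of the proximal step.

**Definition 4.1.** Let $k>1$, $K\ge1$ and $h\in\Gamma(E)$. A *$(k,K)$-rule for $h$* is a map $P$ from nonempty finite sequences in $E^*$ to $\operatorname{dom}h$ with the following property. For all $n\ge1$, all $g_1,\dots,g_n\in E^*$ and all $u\in\operatorname{dom}h$, the points
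$$u_0=0,\qquad u_t=P(g_1,\dots,g_t)\quad(1\le t\le n),\qquad u_{n+1}=u$$
satisfy
$$\sum_{t=1}^n\big[h(u_t)-h(u)+\langle u_t-u,g_t\rangle\big]+\operatorname{Rad}_k(u_1-u_0,\dots,u_{n+1}-u_n)^k\le K^k\|u\|^k.\tag{4.1}$$
The space $E$ is *$(k,K)$-stable* if every $h\in\Gamma(E)$ has such a rule.

In a Hilbert space, the usual step $u_t=\arg\min_u\{h(u)+\langle u,g_t\rangle+\|u-u_{t-1}\|^2\}$ is a $(2,1)$-rule.

**Theorem 4.1.** *Every UMD space $E$ is $(k,\beta_k(E))$-stable for every $k\in(1,\infty)$.*

*Proof.* Fix $h\in\Gamma(E)$ and put $K=\beta_k(E)$. Let $H$ be the set of nonempty finite sequences in $E^*$. A *test* is a tuple $\omega=(g_1,\dots,g_n;u)$ with $u\in\operatorname{dom}h$. For $P\in E^H$, let $\Pi(P,\omega)\in(-\infty,\infty]$ be the left side of (4.1) minus the right side. This function of $P$ is convex, and it is lower semicontinuous for the product of the weak topologies. We need one $P$ with $\Pi(P,\omega)\le0$ for all tests.

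*Step 1. Finitely many tests.* Let $\Omega$ be a finite set of tests. Let $H_\Omega$ be the set of nonempty initial segments of the sequences occurring in $\Omega$. Let $V\subseteq\operatorname{dom}h$ be the convex hull of the points $u$ occurring in $\Omega$. Only the values of $P$ on $H_\Omega$ matter, and we look for them in the compact convex set $V^{H_\Omega}$. By the minimax theorem [20], it suffices to find, for each probability $\mu$ on $\Omega$, some $P\in V^{H_\Omega}$ with $\mathbb E_\mu\Pi(P,\omega)\le0$.

Regard $n$, $g_t$ and $u$ as random variables on the support of $\mu$. For $t\ge1$, let $\mathcal F_t$ be generated by the following partition: each test with $n<t$ is an atom, and the tests with $n\ge t$ are grouped according to $(g_1,\dots,g_t)$. These partitions become finer as $t$ grows. Hence $M_t=\mathbb E_\mu[u\mid\mathcal F_t]$ is a $V$-valued martingale, and $M_t=u$ on $\{n<t\}$.

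On $\{n\ge t\}$, the value $M_t$ depends only on $(g_1,\dots,g_t)$, and we take it as $P(g_1,\dots,g_t)$. Any remaining values of $P$ are chosen arbitrarily in $V$. The event $\{n\ge t\}$ belongs to $\mathcal F_t$, and $g_t$ is $\mathcal F_t$-measurable on it. Jensen's inequality therefore gives
$$\mathbb E_\mu\Big[\mathbf 1_{\{n\ge t\}}\big(h(M_t)-h(u)+\langle M_t-u,g_t\rangle\big)\Big]\le0.$$
The differences $M_t-M_{t-1}$, with $M_0=0$, are exactly the vectors $u_1-u_0,\dots,u_{n+1}-u_n$ followed by zeros. Averaging Definition 2.1 over the signs, we obtain
$$\mathbb E_\mu\operatorname{Rad}_k(u_1-u_0,\dots,u_{n+1}-u_n)^k\le K^k\,\mathbb E_\mu\|u\|^k.$$
Adding these inequalities yields $\mathbb E_\mu\Pi(P,\omega)\le0$.

*Step 2. All tests.* Fix $\bar u\in\operatorname{dom}h$. For $\gamma=(g_1,\dots,g_n)\in H$, put $\omega_\gamma=(\gamma;\bar u)$. The function $h$ has a continuous affine minorant. By Lemma 2.2(1), there is thus a constant $c_\gamma$, independent of $P$, such that
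$$\Pi(P,\omega_\gamma)\ge(\Lambda/n)^k-c_\gamma(1+\Lambda),\qquad\text{where }\Lambda=\max_{t\le n}\|u_t\|.$$
Since $k>1$, there is $\rho_\gamma>0$ such that $\Pi(P,\omega_\gamma)\le0$ implies $\|P(\gamma)\|\le\rho_\gamma$.

As $E$ is reflexive, $\Sigma=\prod_{\gamma\in H}\rho_\gamma B_E$ is compact for the product of the weak topologies. Given a finite set $\Omega$, apply Step 1 to $\Omega\cup\{\omega_\gamma:\gamma\in H_\Omega\}$ and set $P=0$ outside $H_\Omega$. The resulting $P$ lies in $\Sigma$ and satisfies $\Pi(P,\omega)\le0$ on $\Omega$. So the closed sets $\{P\in\Sigma:\Pi(P,\omega)\le0\}$ have the finite intersection property. Any point common to all of them is the required rule. □

We next construct an explicit rule in $L_p$. It rests on a scalar inequality. For $a,b\in\mathbb R$ and $s\ge0$, let
$$\psi(a,s)=(|a|+s)^p-s^p,\qquad\Delta(a,b;s)=\psi(a,s)+\psi(b,s)-2\psi\Big(\frac{a+b}2,s\Big).$$
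The function $\psi$ is strictly convex in $a$ and nondecreasing in $s$.

**Lemma 4.1.** *Let $1<p<\infty$, let $a_0=0$, and let $a_1,\dots,a_{N+1}\in\mathbb R$. Put $d_t=a_t-a_{t-1}$, $s_{-1}=s_0=0$, $s_t=(d_1^2+\dots+d_t^2)^{1/2}$, and*
$$T_t=\Delta(a_t,a_{t-1};s_{t-2})+\psi(a_t,s_{t-1})-\psi(a_t,s_{t-2}).$$
*Then $s_N^p\le\kappa_p\sum_{t=1}^{N+1}T_t$, where $\kappa_p=10\cdot8^p/(p-1)$.*

*Proof.* Let $c=p(p-1)4^{-p}/2$. We first show that, for $a\ne b$,
$$\Delta(a,b;s)\ge c\,(a-b)^2(|a|+|b|+s)^{p-2}.\tag{4.2}$$
The distributional second derivative of $\psi(\cdot,s)$ is at least $p(p-1)(|v|+s)^{p-2}$. Hence
$$\Delta(a,b;s)\ge p(p-1)\int\min\{|v-a|,|v-b|\}\,(|v|+s)^{p-2}\,dv,$$
the integral being over the interval between $a$ and $b$. For $p<2$, use $|v|\le|a|+|b|$ and the fact that the minimum has integral $(a-b)^2/4$. For $p\ge2$, assume $|a|\ge|b|$ and keep only the points with $|v-a|\le|a-b|/4$. There $|v|\ge(|a|+|b|)/4$, and the minimum has integral $(a-b)^2/32$. In both cases (4.2) follows.

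Put $\mu_t=|a_t|+|a_{t-1}|+s_{t-2}$. Then $T_t\ge0$, and $T_t\ge c\,d_t^2\mu_t^{p-2}$ when $d_t\neq 0$. We now estimate $s_t^p-s_{t-1}^p$ for $1\le t\le N$. We may assume $d_t\ne0$, and then
$$s_t^p-s_{t-1}^p\le\max\{1,p/2\}\,s_t^{p-2}d_t^2.\tag{4.3}$$

Suppose $p\ge2$, and set $d_0=T_0=0$. Since $\mu_j\ge|d_j|$, we have $|d_j|^p\le T_j/c$ for all $j$. Also $s_t\le\mu_t+|d_{t-1}|$. Thus (4.3) gives
$$s_t^p-s_{t-1}^p\le p2^{p-3}\big(\mu_t^{p-2}d_t^2+|d_t|^p+|d_{t-1}|^p\big)\le\frac{p2^{p-3}}c\,(2T_t+T_{t-1}).$$
Summing over $t$ proves the claim, because $3p2^{p-3}/c\le\kappa_p$.

Suppose $p<2$. At least one of the following cases occurs.

(i) $|a_t|\le2s_t$. Then $|a_{t-1}|\le3s_t$ and $\mu_t\le6s_t$. By (4.3), $s_t^p-s_{t-1}^p\le6T_t/c$.

(ii) $|a_{t+1}|\ge s_t$. Then
$$T_{t+1}\ge\int_{s_{t-1}}^{s_t}p\big[(|a_{t+1}|+v)^{p-1}-v^{p-1}\big]\,dv\ge(2^{p-1}-1)(s_t^p-s_{t-1}^p)\ge c\,(s_t^p-s_{t-1}^p).$$

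(iii) $|a_t|>2s_t$ and $|a_{t+1}|<s_t$. Then $|d_{t+1}|\ge|a_t|/2$ and $\mu_{t+1}\le2|a_t|$. Hence $T_{t+1}\ge c\,2^{p-4}|a_t|^p\ge c\,s_t^p/4$.

In every case, $s_t^p-s_{t-1}^p\le(6T_t+4T_{t+1})/c$. Summing and using $10/c\le\kappa_p$ completes the proof. □

**Theorem 4.2.** *Let $E$ be an $L_p$-space with $1<p<\infty$, let $h\in\Gamma(E)$, and put $\lambda_p=2p^{p/2}\kappa_p$. Starting from $u_0=s_0=0$, define*
$$\begin{cases}u_t=\displaystyle\arg\min_{u\in E}\Big\{t\,h(u)+\Big\langle u,\sum_{j=1}^tg_j\Big\rangle+\lambda_p\big\|\,|u|+s_{t-1}\big\|_p^p\Big\},\\[2mm] s_t=\big(s_{t-1}^2+(u_t-u_{t-1})^2\big)^{1/2}\quad\text{(pointwise)}.\end{cases}\tag{4.4}$$
*Then (4.4) is a $(p,K_p)$-rule for $h$, where $K_p$ depends only on $p$.*

*Proof.* The objective in (4.4) is proper, lower semicontinuous, coercive and strictly convex, so $u_t$ is well defined. Write $f_t=h+\langle\cdot,g_t\rangle$, $s_{-1}=0$, and
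$$\Phi_t(v)=\sum_{j=1}^tf_j(v)+\lambda_p\int\psi(v,s_{t-1}),\qquad 0\le t\le n.$$
Then $u_t$ minimizes $\Phi_t$, also for $t=0$, and $\Phi_0(u_0)=0$. From $\Phi_t((v+u_t)/2)\ge\Phi_t(u_t)$ and the convexity of the $f_j$, we get
$$\Phi_t(v)\ge\Phi_t(u_t)+\lambda_p\int\Delta(v,u_t;s_{t-1}).\tag{4.5}$$

Fix $u\in\operatorname{dom}h$ and set $u_{n+1}=u_{n+2}=u$. Define $s_{n+1}$ and $T_1,\dots,T_{n+2}$ pointwise, as in Lemma 4.1. Applying (4.5) to $\Phi_{t-1}$ with $v=u_t$ gives
$$\Phi_t(u_t)\ge\Phi_{t-1}(u_{t-1})+f_t(u_t)+\lambda_p\int T_t,\qquad1\le t\le n.$$
Applying it to $\Phi_n$ with $v=u$ gives
$$\sum_{t=1}^nf_t(u)+\lambda_p\int\psi(u,s_{n+1})\ge\Phi_n(u_n)+\lambda_p\int(T_{n+1}+T_{n+2}).$$
We add these inequalities and use Lemma 4.1 with $N=n+1$:
$$\sum_{t=1}^n[f_t(u_t)-f_t(u)]+\frac{\lambda_p}{\kappa_p}\|s_{n+1}\|_p^p\le\lambda_p\int\psi(u,s_{n+1}).$$
There is a constant $c_p$ with $\psi(a,s)\le s^p/(2\kappa_p)+c_p|a|^p$ for all $a$ and $s$. Consequently,
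$$\sum_{t=1}^n[f_t(u_t)-f_t(u)]+p^{p/2}\|s_{n+1}\|_p^p\le\lambda_pc_p\|u\|_p^p.$$
Lemma 2.2(3) now yields (4.1). □

## 5. Algorithms for MSSFP

Throughout this section we assume:

**(H)** $X$ is $(k,K)$-stable, and $X^*$ and $Y^*$ are $(k',K)$-stable.

By Section 4, condition (H) holds in the following two situations.

- $X$ and $Y$ are UMD spaces, $k=2$ and $K=\max\{\beta_2(X),\beta_2(Y)\}$.
- $X$ and $Y$ are $L_p$-spaces with the same $p\in(1,\infty)$, $k=p$ and $K=\max\{1,K_p,K_{p'}\}$. Here the rules are given by (4.4).

The space $Z^*$ is an $\ell_{k'}$-sum, and $\sigma_D$ is the sum of the support functions of the sets $L^{-1}C_i$ and $L^{-1}Q_i$. Every term of (4.1), with exponent $k'$, is additive over these blocks. Applying a rule to each block separately therefore gives a $(k',K)$-rule $P'$ for $\sigma_D$.

**Algorithm 5.1.** Choose $x_0\in X$ and $h\in\Gamma(X)$. Let $P$ be a $(k,K)$-rule for $h(x_0+\cdot)$, and set $\varphi_0=0$. For $t\ge1$, compute
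$$\begin{cases}x_t=x_0+P(B^*\varphi_0,\dots,B^*\varphi_{t-1}),\\ w_t=B(2x_t-x_{t-1}),\\ \varphi_t=P'(-w_1,\dots,-w_t).\end{cases}$$
After $n$ iterations, return $\bar x_n=\frac1n\sum_{t=1}^nx_t$.

Each iteration needs one new application of $B$ and one of $B^*$.

**Lemma 5.1.** *For all $n\ge1$, $x\in\operatorname{dom}h$ and $\varphi\in\operatorname{dom}\sigma_D$, Algorithm 5.1 satisfies*
$$\sum_{t=1}^n\big[\mathcal L(x_t,\varphi)-\mathcal L(x,\varphi_t)\big]+\frac1{k'}\|x-x_n\|^k\le K^k\|x-x_0\|^k+K^{k'}\|\varphi\|^{k'}+\|x-x_0\|\,\|\varphi\|.$$

*Proof.* For $1\le t\le n$, put $d_t=x_t-x_{t-1}$ and $e_t=\varphi_t-\varphi_{t-1}$. Put also $d_{n+1}=x-x_n$ and $e_{n+1}=\varphi-\varphi_n$, and let
$$a=\operatorname{Rad}_k(d_1,\dots,d_{n+1}),\qquad b=\operatorname{Rad}_{k'}(e_1,\dots,e_{n+1}).$$
By (4.1),
$$I_1:=\sum_{t=1}^n\big[h(x_t)-h(x)+\langle B(x_t-x),\varphi_{t-1}\rangle\big]\le K^k\|x-x_0\|^k-a^k,$$
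$$I_2:=\sum_{t=1}^n\big[\sigma_D(\varphi_t)-\sigma_D(\varphi)-\langle B(x_t+d_t),\varphi_t-\varphi\rangle\big]\le K^{k'}\|\varphi\|^{k'}-b^{k'}.$$
Since $\langle Bx_t,\varphi\rangle-\langle Bx,\varphi_t\rangle=\langle B(x_t-x),\varphi_t\rangle-\langle Bx_t,\varphi_t-\varphi\rangle$, the sum in the statement equals $I_1+I_2+I_3$, where
$$I_3=\sum_{t=1}^n\big[\langle B(x_t-x),e_t\rangle+\langle Bd_t,\varphi_t-\varphi\rangle\big].$$
Now $x_t-x=-\sum_{j>t}d_j$ and $\varphi_t-\varphi=-\sum_{j>t}e_j$, with $j\le n+1$. Hence
$$I_3=-\sum_{j\ne t}\langle Bd_j,e_t\rangle=\sum_{t=1}^{n+1}\langle Bd_t,e_t\rangle-\langle B(x-x_0),\varphi\rangle.$$
By Lemma 2.2(2) and Young's inequality,
$$I_3\le ab+\|x-x_0\|\,\|\varphi\|\le\frac{a^k}k+\frac{b^{k'}}{k'}+\|x-x_0\|\,\|\varphi\|.$$
Adding the three estimates and using $a\ge\|x-x_n\|$ proves the lemma. □

We can now state the main result.

**Theorem 5.1.** *Assume (H), and let the MSSFP be consistent. Then Algorithm 5.1 with $h=0$ satisfies, for all $n\ge1$,*
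$$r(\bar x_n)\le\frac{3K^2L\,d(x_0,\mathscr S)}n.\tag{5.1}$$
*Moreover,*
$$\|\bar x_n-x\|\le(k')^{1/k}K\|x_0-x\|\qquad\text{for all }x\in\mathscr S.\tag{5.2}$$
*In particular, for any UMD spaces $X$ and $Y$, estimate (5.1) holds with $k=2$ and $K=\max\{\beta_2(X),\beta_2(Y)\}$.*

*Proof.* Let $x\in\mathscr S$ and $R=\|x-x_0\|$. By Lemma 3.1, $\mathcal L(x,\varphi_t)\le0$. Take the supremum over $\|\varphi\|\le\rho$ in Lemma 5.1. Using Lemma 3.1 again, we obtain
$$\frac{n\rho\,r(\bar x_n)}L+\frac1{k'}\|x-x_n\|^k\le K^kR^k+K^{k'}\rho^{k'}+R\rho.\tag{5.3}$$
The choice $\rho=0$ bounds $\|x-x_n\|$ for every $n$, and (5.2) follows by averaging.

If $R=0$, then (5.2) gives $\bar x_n=x$, so (5.1) holds. Otherwise take $\rho=(KR)^{k-1}/K$. Then $K^{k'}\rho^{k'}=(KR)^k=K^2R\rho$, and (5.3) yields
$$n\,r(\bar x_n)\le(2K^2+1)LR\le3K^2LR.$$
Taking the infimum over $x\in\mathscr S$ proves (5.1). □

Estimate (5.2) shows that the algorithm moves only a short distance when it starts near a solution. This allows us to combine the rate with strong convergence.

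**Algorithm 5.2.** Choose $x_0\in X$. For $n\ge1$:

1. Let $z_n$ be the output of $n$ iterations of Algorithm 5.1, started at $x_0$, with $h=\|\cdot-x_0\|^k$.
2. Let $y_n$ be the output of $n$ iterations of Algorithm 5.1, started at $z_n$, with $h=0$.

The computation of $y_n$ takes $2n$ iterations in total.

**Theorem 5.2.** *Assume (H), let $X$ be uniformly convex, and let the MSSFP be consistent. Then the sequence $\{y_n\}$ of Algorithm 5.2 converges strongly to $P_{\mathscr S}(x_0)$. Moreover,*
$$r(y_n)\le\frac{9K^3L\,d(x_0,\mathscr S)}n\quad\text{for all }n\ge1,\qquad\text{and}\qquad\lim_{n\to\infty}n\,r(y_n)=0.$$

*Proof.* Let $x^*=P_{\mathscr S}(x_0)$ and $R=\|x^*-x_0\|$. Apply Lemmas 5.1 and 3.1 to the first stage with $x=x^*$. By the convexity of $h$, for every $\rho\ge0$,
$$\|z_n-x_0\|^k-R^k+\frac{\rho\,r(z_n)}L\le\frac{K^kR^k+K^{k'}\rho^{k'}+R\rho}n.$$
With $\rho=0$ we get
$$\|z_n-x_0\|^k\le(1+K^k/n)R^k.\tag{5.4}$$
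With $\rho>0$ fixed, we get $\limsup_nr(z_n)\le LR^k/\rho$. Since $\rho$ is arbitrary, $r(z_n)\to0$.

The function $r$ is convex and continuous, hence weakly lower semicontinuous. So every weak cluster point of the bounded sequence $\{z_n\}$ lies in $\mathscr S$, and by (5.4) its distance from $x_0$ is at most $R$. The only such point is $x^*$. Thus $z_n\rightharpoonup x^*$ and $\|z_n-x_0\|\to\|x^*-x_0\|$. Uniform convexity gives $z_n\to x^*$.

Theorem 5.1, applied to the second stage, gives
$$\|y_n-x^*\|\le(k')^{1/k}K\|z_n-x^*\|,\qquad n\,r(y_n)\le3K^2L\|z_n-x^*\|.$$
Both right sides tend to zero. Finally, (5.4) implies $\|z_n-x^*\|\le(2+K)R\le3KR$, which gives the uniform bound. □

**Remark 5.1.** Consider a linear equation $Ax=b$ between two $L_p$-spaces, that is, $m=1$, $C_1=X$ and $Q_1=\{b\}$. The dual block belonging to $C_1$ vanishes, and (4.4) can be solved pointwise. Put
$$\Theta_p(v,s)=\operatorname{sign}(v)\max\Big\{\Big(\frac{|v|}{p\lambda_p}\Big)^{1/(p-1)}-s,\ 0\Big\}.$$
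Algorithm 5.1 with $h=0$ becomes
$$\begin{cases}x_t=x_0-\Theta_p\Big(L^{-1}A^*\sum_{j<t}\varphi_j,\ s_{t-1}\Big),\\[1mm] \varphi_t=\Theta_{p'}\Big(L^{-1}\sum_{1\le j\le t}\big[A(2x_j-x_{j-1})-b\big],\ s'_{t-1}\Big),\end{cases}$$
where $s_t^2=\sum_{j=1}^t(x_j-x_{j-1})^2$ and $(s'_t)^2=\sum_{j=1}^t(\varphi_j-\varphi_{j-1})^2$ pointwise. Its residual is $O(1/n)$ for every $p\in(1,\infty)$, which improves (1.4) whenever $p\ne2$. We have not tried to optimize the constants.

**Remark 5.2.** The proof of Lemma 5.1 uses no special form of $B$ or $\sigma_D$. Let $X$ and $Z$ be UMD spaces, let $B:X\to Z$ have norm at most one, and let $h\in\Gamma(X)$ and $f\in\Gamma(Z^*)$. Then the averaged iterates for
$$\min_x\max_\varphi\ \{h(x)+\langle Bx,\varphi\rangle-f(\varphi)\}$$
have a primal-dual gap $O(1/n)$ on bounded sets.

## 6. Lower Bounds for MSSFP

Our lower bounds already hold for linear equations $Ax=b$, where the sets present no difficulty. A *deterministic method with $n$ calls* knows $X$, $Y$ and $b$. At call $t$ it chooses $(u_t,\xi_t)\in X\times Y^*$ as an arbitrary function of the earlier answers, and receives $(Au_t,A^*\xi_t)$. After $n$ calls it returns a point $u_{n+1}\in X$. Define
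$$\mathcal E_n(X,Y)=\inf_{\text{methods}}\ \sup\big\{\|Au_{n+1}-b\|:\ \|A\|\le1,\ b\in A(B_X)\big\}.$$

**Lemma 6.1.** *Let $N=n+1$ and $\alpha,\gamma,\epsilon>0$, and fix $v_1\in Y$. Suppose that pairs $(u_t,\xi_t)$, $t=1,\dots,N$, are presented one at a time. Suppose that one can always respond with $g_t\in X^*$ and $v_{t+1}\in Y$, where $v_{N+1}=0$, so that*
$$\langle u_j,g_t\rangle=\langle v_{t+1},\xi_j\rangle=0\qquad(j\le t),\tag{6.1}$$
*and so that at the end:*

*(a) $\|\sum_{t=1}^N\langle x,g_t\rangle(v_t-v_{t+1})\|\le\alpha\|x\|$ for all $x\in X$;*

*(b) some $x^*\in B_X$ satisfies $\langle x^*,g_t\rangle=\epsilon$ for all $t\le N$;*

*(c) some $\eta\in Y^*$ with $\|\eta\|\le\gamma$ satisfies $\langle v_t,\eta\rangle=1$ for all $t\le N$.*

*Then $\mathcal E_n(X,Y)\ge\epsilon/(\alpha\gamma)$.*

*Proof.* Run a given method with $b=\epsilon v_1/\alpha$. At call $t$, choose $g_t$ and $v_{t+1}$, and answer with
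$$\frac1\alpha\sum_{j\le t}\langle u_t,g_j\rangle(v_j-v_{j+1})\qquad\text{and}\qquad\frac1\alpha\sum_{j\le t}\langle v_j-v_{j+1},\xi_t\rangle g_j.$$
Treat the output $u_N$, together with $\xi_N=0$, as the last pair. Define
$$Ax=\frac1\alpha\sum_{t=1}^N\langle x,g_t\rangle(v_t-v_{t+1}).$$
By (6.1), the answers given were exactly $Au_t$ and $A^*\xi_t$. By (a) and (b), $\|A\|\le1$ and $Ax^*=b$. By (c) and (6.1), $\langle Au_N,\eta\rangle=\langle u_N,g_N\rangle/\alpha=0$, whereas $\langle b,\eta\rangle=\epsilon/\alpha$. Hence $\|Au_N-b\|\ge\epsilon/(\alpha\gamma)$. □

**Theorem 6.1.** *If $X$ and $Y$ are infinite-dimensional Banach spaces, then*
$$\mathcal E_n(X,Y)\ge\frac1{12(n+1)}.$$
*If they are also UMD spaces, then $\mathcal E_n(X,Y)$ is of exact order $1/n$.*

*Proof.* Take subspaces of $X^*$ and of $Y$ of dimension $2N$ as in Lemma 2.3(1). In them, choose $g_1,\dots,g_N$ and $v_1,\dots,v_N$ successively, orthonormal for the Euclidean norms and subject to (6.1). This is possible because each choice involves fewer than $2N$ linear constraints.

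We have $\sum_t\langle x,g_t\rangle^2\le\|x\|^2$, so (a) holds with $\alpha=2$. Let $\epsilon=1/(3\sqrt N)$. The linear functional on $\operatorname{span}\{g_t\}$ that equals $\epsilon$ at each $g_t$ has norm at most $2/3$, so (b) follows from Lemma 2.3(2). The Hahn–Banach theorem gives (c) with $\gamma=2\sqrt N$. Lemma 6.1 now yields the lower bound.

The upper bound is Theorem 5.1 with $x_0=0$, since each iteration takes at most two calls. □

**Theorem 6.2.** *For every $q\in(2,\infty)$ there is a Banach space $E$ which satisfies Clarkson's inequality*
$$\big(\|y+z\|^q+\|y-z\|^q\big)^{1/q}\le2^{1/q}\big(\|y\|^{q'}+\|z\|^{q'}\big)^{1/q'},\tag{6.2}$$
*hence is uniformly convex and uniformly smooth, and for which*
$$\mathcal E_n(E,E)\ge\tfrac13(n+1)^{-2/q}\qquad\text{for all }n\ge1.$$

*Proof.* Put $\theta=2/q$. We use two standard facts about complex interpolation of finite-dimensional spaces [3]. First, an operator with norms $M_0$ and $M_1$ at the endpoints has norm at most $M_0^{1-\theta}M_1^\theta$ between the interpolation spaces. Second, $[\ell_{p_0}^N(F_0),\ell_{p_1}^N(F_1)]_\theta=\ell_p^N([F_0,F_1]_\theta)$ isometrically, where $1/p=(1-\theta)/p_0+\theta/p_1$.

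*Step 1. The space.* Let $\mathcal T_N$ be the rooted tree with $N$ levels in which every node other than a leaf has $2N$ children. Write $\nu'\preceq\nu$ if $\nu'$ lies on the path from the root to $\nu$, endpoints included. Let $F_0$ and $F_1$ be $\mathbb C^{\mathcal T_N}$ with the norms
$$\|y\|_{F_0}=\max_\nu\Big|\sum_{\nu'\preceq\nu}y(\nu')\Big|,\qquad\|y\|_{F_1}=\Big(\sum_\nu|y(\nu)|^2\Big)^{1/2}.$$
Put $Y_N=[F_0,F_1]_\theta$, regarded as a real space. Let $E$ be the $\ell_2$-sum of $\ell_q,Y_2,Y_3,\dots$.

The map $(y,z)\mapsto(y+z,y-z)$ has norm $1$ from $\ell_1^2(F_0)$ to $\ell_\infty^2(F_0)$, and norm $\sqrt2$ on $\ell_2^2(F_1)$. By interpolation, $Y_N$ satisfies (6.2). So does $\ell_q$, by Clarkson's theorem. Since $q'\le2\le q$, Minkowski's inequality carries (6.2) over to the $\ell_2$-sum $E$.

For unit vectors $y,z$ and $\tau>0$, inequality (6.2) gives
$$\Big\|\frac{y+z}2\Big\|^q+\Big\|\frac{y-z}2\Big\|^q\le1,\qquad\frac{\|y+\tau z\|+\|y-\tau z\|}2\le(1+\tau^{q'})^{1/q'}.$$
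Thus $E$ is uniformly convex and uniformly smooth.

*Step 2. The responses.* Fix $N=n+1$. Choose disjoint blocks of $N+1$ coordinates in the summand $\ell_q$. Let $g_t$ be a norm-one functional supported on the $t$-th block and vanishing at $u_1,\dots,u_t$. Then
$$\sum_t|\langle x,g_t\rangle|^q\le\|x\|^q.\tag{6.3}$$
Take for $x^*$ the sum of unit vectors norming the $g_t$ in their blocks, multiplied by $N^{-1/q}$. This gives (b) with $\epsilon=N^{-1/q}$.

The vectors $v_t$ are chosen in $Y_N$, together with a branch $\nu_1,\dots,\nu_N$ of the tree. Write $\mathbf 1_\nu$ for the coordinate vector of a node $\nu$. Let $\nu_1$ be the root and $v_1=\mathbf 1_{\nu_1}$. Given $\nu_t$ with $t<N$, consider the real vectors that are supported on the children of $\nu_t$ and annihilated by $\xi_1,\dots,\xi_t$. They form a subspace of $\mathbb R^{2N}$ of dimension at least $N$. The orthogonal projection $\pi$ onto this subspace has trace at least $N$. Hence some child $\nu_{t+1}$ satisfies $\|\pi\mathbf 1_{\nu_{t+1}}\|_{F_1}^2\ge1/2$. Set
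$$v_{t+1}=\frac{\pi\mathbf 1_{\nu_{t+1}}}{\|\pi\mathbf 1_{\nu_{t+1}}\|_{F_1}^2}.$$
Then (6.1) holds, $v_{t+1}(\nu_{t+1})=1$ and $\|v_{t+1}\|_{F_1}^2\le2$. In particular, every coordinate of $v_{t+1}$ has modulus at most $1$.

*Step 3. Conditions (a) and (c).* For $c\in\mathbb C^N$, with $c_0=0$, let
$$Uc=\sum_{t=1}^Nc_t(v_t-v_{t+1})=\sum_{t=1}^N(c_t-c_{t-1})v_t.$$
The $v_t$ are disjointly supported, so $\|Uc\|_{F_1}\le2\sqrt2\,\|c\|_2$.

Given a node $\nu$, let $j$ be the largest index with $\nu_j\preceq\nu$. The sum of $Uc$ along the path to $\nu$ equals $c_j$ if $\nu=\nu_j$. Otherwise it equals $c_j+(c_{j+1}-c_j)\zeta$, where $\zeta$ is a coordinate of $v_{j+1}$. Hence $\|Uc\|_{F_0}\le3\|c\|_\infty$. Interpolation gives $\|Uc\|_{Y_N}\le3\|c\|_q$. Together with (6.3), this is (a) with $\alpha=3$.

The functional $y\mapsto\sum_ty(\nu_t)$ equals $1$ at every $v_t$, $t\le N$. Its norm is at most $1$ on $F_0$ and at most $\sqrt N$ on $F_1$, hence at most $N^{1/q}$ on $Y_N$. Its real part, extended by zero to the other summands of $E$, gives (c) with $\gamma=N^{1/q}$.

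Lemma 6.1 now yields $\mathcal E_n(E,E)\ge N^{-2/q}/3$. □

**Remark 6.1.** The space $L_q[0,1]$ also satisfies (6.2), yet $\mathcal E_n(L_q,L_q)$ is of order $1/n$ by Theorem 6.1. The improvement over (1.4) therefore cannot be derived from the convexity and smoothness expressed by (6.2). We do not claim that the UMD property is necessary for the order $1/n$ in every individual pair of spaces.
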